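# How Many Nodes Does the Last Iterate Leave Behind? Stochastic Proximal Algorithms for the Network Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Last-iterate guarantees for the network Lasso bound an error summed over nodes, while each node uses only its own model. We ask what fraction of the nodes has error above $\varepsilon$ after $K$ passes over the edges, or with $K$ samples per node. For strongly convex losses, Markov's inequality gives $\widetilde O(1/(K\varepsilon^2))$. For $\ell_1$ edge penalties and separable losses, we improve this to a Gaussian tail. For every $\ell_p$ penalty with $1<p<\infty$, we prove that Markov's inequality is tight, already for isotropic quadratic losses in the plane and graphs of degree four. The randomized incremental proximal method and BlockProx leave a fraction $\Omega(1/(K\varepsilon^2))$ of the nodes with a bias of order $\varepsilon$, even with exact gradients. With Gaussian data, the same lower bound on the fraction of inaccurate nodes holds, up to logarithms, for every estimator, including centralized ones. Estimating two prescribed models in a network of $N$ nodes can require $N/\ln^3N$ samples *per node*.

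## 1 Introduction

In multi-task and federated learning, each participant keeps its own model and borrows strength from its neighbors. The network Lasso (Hallac et al., 2015) does this on a graph with $N$ nodes and $m$ edges by solving

$$
\min_{x\in(\mathbb R^d)^N}\ h(x)=\underbrace{\sum_i f_i(x_i)}_{f(x)}+\underbrace{\sum_e g_e(x)}_{g(x)},\qquad g_e(x)=\|B_ex\|_p, \tag{1.1}
$$

where $B_ex=x_i-x_j$ for an oriented edge $e=(i,j)$.

Three stochastic methods for (1.1) begin with the gradient step $x_t^+=x_t-\tau(\nabla f(x_t)+\xi_t)$, where $\xi_t$ is noise. Proximal SGD (Duchi and Singer, 2009), the randomized incremental proximal method (Bertsekas, 2011), and BlockProx (Lin et al., 2025) continue as follows:

$$x_{t+1}=\operatorname{prox}_{\tau g}(x_t^+),\tag{SPGD}$$

$$x_{t+1}=\operatorname{prox}_{m\tau g_{e_t}}(x_t^+),\tag{RIPM}$$

$$x_{t+1,i}=\big[\operatorname{prox}_{m\tau g_{e_{t,i}}}(x_t^+)\big]_i.\tag{BlockProx}$$

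The edges $e_t$ and $e_{t,i}$ are independent and uniform. For the last two methods, we call $m$ iterations an *epoch*.

Vaidyan, Friedlander and Alacaoglu (2026) proved an $\widetilde O(1/\sqrt T)$ bound on the objective gap of the last iterate of all three methods. That gap is a total over the network. We ask how the error is shared among the participants, as measured by

$$
\operatorname{Miss}_\varepsilon(x)=\frac1N\,\#\{i:\ |x_i-x_i^*|>\varepsilon\}.
$$

**A simple example.** Take $f_i(x_i)=\frac12|x_i-y_i|^2$ in the plane, and give each node $K$ samples from $\mathcal N(y_i,I)$. Without edges, the sample means have expected miss fraction $e^{-K\varepsilon^2/2}$. Adding edges composes this estimator with a nonexpansive map, so its mean squared error cannot grow. One might expect the exponential tail to survive as well, at least when degrees are bounded. It survives for $p=1$. For $p=2$, no estimator can keep it.

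We prove three results.

- For $p=1$ and separable losses, the error at a random node has a Gaussian tail under all three methods (Theorem 3.1).
- For $1<p<\infty$, RIPM and BlockProx have worst-case miss fraction $\Omega(1/(K\varepsilon^2))$ after $K$ epochs, however the constant step size is tuned (Theorem 4.1). The error is a bias, so averaging independent runs does not remove it.
- For $1<p<\infty$ and $K$ Gaussian samples per node, every estimator has worst-case miss fraction $\widetilde\Omega(1/(K\varepsilon^2))$ (Theorem 4.4). The last iterate of SPGD is therefore minimax optimal for this criterion, up to logarithms.

**Order of presentation.** We treat $p=1$ first, because its short proof isolates the property that fails for other $p$. Both lower bounds then use one construction. Complete proofs are in the appendices.

## 2 Problem setting and main assumptions

**Assumption 1.** The graph has maximum degree at most $\Delta$. Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\tau\le 1/L$. The vectors $\xi_t$ are i.i.d. and independent of the sampled edges. Each scalar coordinate $\xi$ satisfies $\mathbb Ee^{\beta\xi}\le e^{\beta^2\sigma^2/2}$ for all real $\beta$.

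The lower bounds use a much smaller class.

**Assumption 2 (Denoising instances).** We have $d=2$, $\Delta=4$, $x_0=0$, and $f_i(x_i)=\frac12|x_i-y_i|^2$ with $|y_i|\le7$.

**Notation.** We write $|\cdot|$ for the Euclidean norm. The positive constants $c,C$ depend only on $p$ and may change between occurrences. We set $\eta=m\tau$ for RIPM and BlockProx, and $\eta=0$ for SPGD. Finally,

$$R=\|x_0-x^*\|_\infty,\qquad \rho=(\tau\sigma^2+2\eta\Delta)/\mu .$$

### 2.1 The bound from Markov's inequality

Choose $u_e^*\in\partial\|\cdot\|_p(B_ex^*)$ with $\nabla f(x^*)+\sum_eB_e^\top u_e^*=0$. Then $x^*=\operatorname{prox}_{\eta g_e}(x^*+X_e)$, where $X_e=\eta B_e^\top u_e^*$. For a uniform edge, $\mathbb EX_e=-\tau\nabla f(x^*)$, and so

$$
x_t^+-(x^*+X_e)=\big[x_t-x^*-\tau(\nabla f(x_t)-\nabla f(x^*))\big]-\tau\xi_t-(X_e-\mathbb EX_e). \tag{2.1}
$$

For SPGD, replace $X_e$ by the constant $-\tau\nabla f(x^*)$. Given $x_t$, each node has the same marginal law under BlockProx as under RIPM. Any one-step bound on an expected sum over nodes thus applies to both.

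The bracket in (2.1) has norm at most $(1-\tau\mu)|x_t-x^*|$. The remaining terms are centered, with second moment at most $dN\tau^2\sigma^2+2d\eta^2$. Nonexpansiveness and $2m\le\Delta N$ give the standard estimate

$$
\mathbb E\operatorname{Miss}_\varepsilon(x_T)\le\frac{\mathbb E|x_T-x^*|^2}{N\varepsilon^2}\le\frac{d\,(e^{-2\tau\mu T}R^2+\rho)}{\varepsilon^2}. \tag{2.2}
$$

On denoising instances, with $K\ge2$, this is $O(\ln K/(K\varepsilon^2))$ in two cases:

- $K$ epochs of RIPM or BlockProx with exact gradients and $\eta=(\ln K)/K$;
- $K$ iterations of SPGD with $\sigma=1$ and $\tau=(\ln K)/K$.

### 2.2 Related work

| Setting | Method | Cost of $\mathbb E\operatorname{Miss}_\varepsilon\le\delta$ | Source |
|---|---|---|---|
| Any $p$ | All three | $\widetilde O(1/(\delta\varepsilon^2))$ | Standard, (2.2) |
| $p=1$ | All three | $O(\ln(2/\delta)\ln(2/\varepsilon)/\varepsilon^2)$ | Section 3 |
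| $1<p<\infty$, exact gradients | RIPM, BlockProx | $\Omega(1/(\delta\varepsilon^2))$ | Section 4.1 |
| $1<p<\infty$, Gaussian data | Any estimator | $\widetilde\Omega(1/(\delta\varepsilon^2))$ | Section 4.3 |

*Table 1: Worst case over denoising instances, for small $\varepsilon$ and $\delta$. Cost means epochs for RIPM and BlockProx, and samples per node otherwise.*

#### 2.2.1 Last iterates

Vaidyan et al. (2026) extend the results of Attia et al. (2025) and Garrigos et al. (2025) to proximal methods. Later work sharpens the objective gap. Condat and Richtárik (2026) obtain exact bounds for proximal SGD, and Cesari and Colomboni (2026) remove the logarithm for the stochastic proximal point method in fixed dimension. Lin et al. (2025) give aggregate bounds for BlockProx under strong convexity. Aggregate bounds control the miss fraction only through Markov's inequality. Wu et al. (2026) bound the last iterate at every node, but for consensus problems, where all nodes have the same target.

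Constant-step stochastic approximation has bias of order $\tau$ on smooth problems (Dieuleveut et al., 2020), and can have bias of order $\sqrt\tau$ on nonsmooth ones (Zhang et al., 2024). We show that a sparse network can collect the latter bias from all of its nodes and deliver it to two of them.

#### 2.2.2 Locality and functional estimation

Rebeschini and Tatikonda (2015) study how deterministic perturbations decay in network optimization. Our upper bound uses the complete accretivity of scalar total variation (Bénilan and Crandall, 1991); see Kirisits et al. (2018) for related properties on graphs.

Our statistical lower bound uses moment matching, as in Lepski et al. (1999) and Cai and Low (2011), with Chebyshev polynomials as in Wu and Yang (2019). The construction adds lengths with parallel lines, a classical device that goes back to von Staudt.

## 3 Total variation penalties

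### 3.1 Statement of the result

**Theorem 3.1 (Gaussian tail).** *Let Assumption 1 hold with $p=1$, and let each $f_i$ be a sum of functions of single coordinates. For each of the three methods and $0<\varepsilon\le2\Delta/\mu$,*

$$
\frac1N\sum_i\mathbb P\Big(\|x_{T,i}-x_i^*\|_\infty>e^{-\tau\mu T}R+\varepsilon\Big)\le2d\,e^{-\varepsilon^2/(2\rho)} .
$$

Taking $\rho$ of order $\varepsilon^2/\ln(2/\delta)$ and $\tau T$ of order $\ln(2/\varepsilon)$ gives the second row of Table 1.

### 3.2 Proof setup

Nonexpansiveness allowed us to apply the function $\sum_i|z_i|^2$ to (2.1). For scalar total variation, any convex function can replace the square.

**Lemma 3.2 (Complete accretivity).** *Let $d=1$, and let $P$ be the proximal map of a nonnegative combination of the $g_e$. For every differentiable convex $\varphi$ and all $z,z'$,*

$$\sum_i\varphi\big((Pz)_i-(Pz')_i\big)\le\sum_i\varphi(z_i-z_i').$$

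Appendix A recalls the proof of this known fact and applies it to a hyperbolic cosine.

## 4 Penalties with $1<p<\infty$

### 4.1 Statement of the result

**Theorem 4.1 (Markov's inequality is tight).** *Let $1<p<\infty$ and $\varepsilon\in(0,1]$. Let $K\ge\varepsilon^{-2}$ and $N\ge CK\varepsilon^2$ be integers, and let $0<\eta\le N/3$. There is a denoising instance with $N$ nodes on which RIPM and BlockProx, with exact gradients, $\tau=\eta/m$ and $T=Km$, satisfy*

$$
\mathbb E\operatorname{Miss}_{c\varepsilon}(x_T)\ge\frac c{K\varepsilon^2}
\qquad\text{and}\qquad
\operatorname{Miss}_{c\varepsilon}(\mathbb Ex_T)\ge\frac c{K\varepsilon^2}.
$$

### 4.2 Proof setup

Fix Euclidean unit vectors $a_1,a_2,a_3$ that sum to zero and avoid the coordinate axes, and write $a=a_1$. Each edge receives a direction $a_e\in\{a_1,a_2,a_3\}$. Put

$$u_e=\nabla\|\cdot\|_p(a_e),\qquad y=\sum_eB_e^\top u_e. \tag{4.1}$$

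Then $|y_i|\le4\sqrt2$ when degrees are at most four. The solution is $x^*=0$, because

$$
H(x):=h(x)-h(0)=\tfrac12|x|^2+D(x),
$$

where $D=\sum_eD_e$ and $D_e(x)=\|B_ex\|_p-\langle u_e,B_ex\rangle\ge0$.

The term $D_e$ vanishes exactly when $B_ex\in\mathbb R_+a_e$. Each edge can therefore open freely along one ray, which turns centered noise into a positive mean opening.

#### 4.2.1 A graph that adds the openings

**Lemma 4.2 (Amplifier).** *For each $n\in\{4,16,64,\dots\}$ there is a connected graph $\mathcal G_n$ with directions $a_e$, at most $14n$ nodes, and degrees at most four. It has two root nodes $o,o'$ and $n$ leaf edges of direction $a$. Put $r(x)=\frac12\langle a,x_o-x_{o'}\rangle$. There are a vector $v$ and a function $A\ge0$ with the following properties.*

*(a) For every edge, $B_ev=t_ea_e$ with $t_e\ge n^{-1/2}$.*

*(b) At every $x$,*

$$A\le2r+CD,\qquad A\le\langle v,x\rangle+CD,\qquad\langle v,x\rangle\le C(A+D).$$

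*(c) There are $n/2$ vectors $w^\alpha$ with $|w^\alpha|\le C$ and $B_ew^\alpha\in[-2,2]\,a_e$ for all $e$. The sets $E_\alpha$ of edges that meet their supports are disjoint and have size at most $C$. Each $E_\alpha$ contains a leaf edge $e_\alpha=(i,i')$ with $w_i^\alpha=a=-w_{i'}^\alpha$. At every $x$,*

$$\sum_\alpha|\langle w^\alpha,x\rangle|+\sum_{e\text{ leaf}}|B_ex|\le C\sqrt n\,(A+D).$$

*(d) For each set $J$ of leaf edges, there is $v^J$ with $|v^J|\le C$ and $D(v^J)=0$, such that $B_ev^J=2n^{-1/2}a$ on $J$ and $B_ev^J=0$ on the other leaf edges.*

#### 4.2.2 Bias of the last iterate

The intuition is that noise opens each leaf by about $\sqrt\eta$, so Lemma 4.2 opens the root by about $\sqrt{\eta n}$. The error term $D$ is bounded by the objective gap, which has the smaller order $\eta n$, up to a logarithm. The next lemma makes this precise.

**Lemma 4.3 (Bias at the root).** *There are constants $s_0\in(0,1)$ and $m_0$ with the following property. Let $\mathcal G_n$, with data (4.1), be a component of a graph with $m\ge m_0$ edges. Run RIPM or BlockProx from $0$ with exact gradients. If $s:=\sqrt{\eta n}\le s_0$ and $\tau T\ge6$, then the iterate restricted to $\mathcal G_n$ satisfies*

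$$\mathbb E\,r(x_T)\ge cs,\qquad\mathbb E|x_T|^2\le Cs^2 .$$

Thus the bias at two nodes accounts for a constant share of the mean squared error of the whole component. The bound holds for every $T\ge6/\tau$, so it also holds for averages of these iterates. Theorem 4.1 follows by taking disjoint copies of $\mathcal G_n$; see Appendix B.

### 4.3 Extension to arbitrary estimators

Now suppose that $y$ is unknown and that node $i$ observes $K$ independent samples from $\mathcal N(y_i,I)$, independently across nodes. An estimator may be any randomized function of the graph and all $NK$ samples.

**Theorem 4.4 (Statistical lower bound).** *Let $1<p<\infty$.*

*(a) Let $n\ge16$ be a power of four and $0<\varepsilon\le\min\{1,\sqrt{n/(K\ln^3n)}\}$. There is a prior on denoising instances over $\mathcal G_n$ under which every estimator has error greater than $c\varepsilon$ at $o$ or $o'$, with probability at least $1/4$.*

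*(b) Let $\varepsilon\in(0,1]$, $Q=K\varepsilon^2\ge1$ and $N\ge CQ\ln^3(eQ)$. There is a graph with $N$ nodes such that every estimator $\hat x$ satisfies, on some denoising instance over that graph,*

$$\mathbb E\operatorname{Miss}_{c\varepsilon}(\hat x)\ge\frac c{Q\ln^3(eQ)} .$$

Here the root detects whether the data push any substantial share of the leaves open. We construct two priors that differ on this question but produce nearly identical samples. The proof is in Appendix C.

## 5 Conclusions and perspectives

For the Euclidean network Lasso, the mean squared error captures essentially all that can be guaranteed about the distribution of errors across nodes. Serving all but a fraction $\delta$ of the nodes costs a factor of about $1/\delta$ in the worst case. For $\ell_1$ penalties with separable losses, the factor is $\ln(1/\delta)$.

Logarithmic gaps remain between (2.2) and the lower bounds. Theorem 4.1 treats only constant step sizes, and we do not settle $p=1$ with nonseparable losses. In the hard instances, the edges are at or near the threshold of fusing. It would be useful to know how much margin from that threshold restores a light tail.

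## Appendix A. Proofs for Section 3

**Proof of Lemma 3.2.** Put $b=Pz-Pz'$. The optimality conditions give $z-z'=b+\sum_eB_e^\top(u_e-u_e')$, and monotonicity gives $(u_e-u_e')(b_i-b_j)\ge0$ for $e=(i,j)$. By convexity,

$$\sum_i\varphi(z_i-z_i')\ge\sum_i\varphi(b_i)+\sum_{e=(i,j)}(u_e-u_e')\big(\varphi'(b_i)-\varphi'(b_j)\big).$$

The last sum is nonnegative because $\varphi'$ is nondecreasing. ∎

**Proof of Theorem 3.1.** The updates act on each coordinate separately, so it suffices to treat $d=1$ and take a union bound. Define

$$\Psi_t(\beta)=\frac1N\sum_i\mathbb E\cosh\big(\beta(x_{t,i}-x_i^*)\big).$$

Coordinate $i$ of the bracket in (2.1) has absolute value at most $(1-\tau\mu)|x_{t,i}-x_i^*|$. For the edge methods, $|X_{e,i}|\le\eta$ and $\mathbb EX_{e,i}^2\le\tau\eta\Delta$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the noise at node $i$ has moment generating function at most

$$\exp\big(\beta^2(\tau^2\sigma^2/2+\tau\eta\Delta)\big)=\exp(\beta^2\tau\mu\rho/2)\qquad\text{for }|\beta|\eta\le1.$$

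Lemma 3.2 now gives $\Psi_{t+1}(\beta)\le e^{\beta^2\tau\mu\rho/2}\,\Psi_t((1-\tau\mu)\beta)$. Iterating,

$$\Psi_T(\beta)\le\exp\big(\beta^2\rho/2+\beta e^{-\tau\mu T}R\big)\qquad(\beta\ge0).$$

Apply Markov's inequality with $\beta=\varepsilon/\rho$. This choice is allowed because $\beta\eta\le\varepsilon\mu/(2\Delta)\le1$. ∎

## Appendix B. Proofs for Sections 4.1 and 4.2

### B.1 Construction of $\mathcal G_n$

**Equations.** Write $n=2^\ell$. For $0\le j\le\ell$, put

$$\lambda_j=2^{-\lfloor\max(j,\,2j-\ell/2)/3\rfloor},\qquad\omega_j=2^{-j}\lambda_j^{-2}.$$

Then $\lambda_0=1$, $\lambda_\ell=n^{-1/2}$, $\lambda_{j+1}/\lambda_j\in\{1,\frac12\}$, and

$$\sum_j\lambda_j\le6,\qquad\omega_j\le2^{-\min(j,\ell-j)/3}. \tag{B.1}$$

Attach a variable $q_\alpha$ to every vertex of a complete binary tree of depth $\ell$. At an internal vertex of depth $j$, with children $\alpha0$ and $\alpha1$, impose

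$$\lambda_jq_\alpha=\lambda_{j+1}(q_{\alpha0}+q_{\alpha1}). \tag{B.2}$$

This is a sum or an average. We express an average by one extra variable and two sums, $\hat q_\alpha=q_{\alpha0}+q_{\alpha1}$ and $\hat q_\alpha=q_\alpha+q_\alpha$.

**Linkage.** Start with a vertex $O$ pinned at the origin. For each variable $q$, add a vertex $P_q$ and an edge $(P_q,O)$ of direction $a_1$. For each equation $q=q'+q''$, add two vertices $U,W$ and five edges:

| Edge | $(O,U)$ | $(U,P_{q''})$ | $(W,U)$ | $(P_{q'},W)$ | $(W,P_q)$ |
|---|---|---|---|---|---|
| Direction | $a_2$ | $a_3$ | $a_1$ | $a_2$ | $a_3$ |

Call a placement of the vertices *admissible* if every edge difference lies in $\mathbb Ra_e$. In such a placement, write $P_q=qa_1$. The first four edges force

$$U=-q''a_2,\qquad W=q'a_1-q''a_2,$$

and the fifth forces $q=q'+q''$. Admissible placements therefore correspond linearly to solutions of the equations. Each edge difference equals $a_e$ times one of the variables. If the variables are nonnegative, all vertices lie in the $60^\circ$ wedge spanned by $a_1$ and $-a_2$.

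**Removing the pin.** The graph $\mathcal G_n$ has two nodes $i,i'$ for each vertex $i\ne O$. A linkage edge $(i,j)$ that avoids $O$ has two copies, $(i,j)$ and $(j',i')$. The edges $(i,O)$ and $(O,j)$ have one copy each, $(i,i')$ and $(j',j)$. Copies keep their direction.

For $x$ on $\mathcal G_n$, put $\tilde x_i=(x_i-x_{i'})/2$ and $\tilde x_O=0$. Every linkage edge $(i,j)$ then satisfies

$$\tilde x_i-\tilde x_j=\tfrac12\sum_{e\text{ a copy of }(i,j)}B_ex. \tag{B.3}$$

The roots $o,o'$ are the copies of $P_q$ for the top variable. The leaf edges are the edges $(P_q,P_q')$ of the $n$ leaf variables. The linkage has fewer than $7n$ vertices besides $O$, each of degree at most four.

### B.2 Proof of Lemma 4.2

**The vectors.** An admissible placement gives a vector on $\mathcal G_n$ by setting $x_{i'}=-x_i$.

Let $v$ come from the leaf values $n^{-1/2}$. Its variables at depth $j$ equal $2^{-j}/\lambda_j=\omega_j\lambda_j$. Every variable is at least $n^{-1/2}$, which proves (a). By (B.1), $|v|^2\le C\sum_j\omega_j\le C$.

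Let $v^J$ come from the leaf values $n^{-1/2}$ on $J$ and zero elsewhere. Its variables lie between zero and those of $v$, which proves (d).

For $\alpha$ at depth $\ell-1$, let $w^\alpha$ come from $q_{\alpha0}=1$ and $q_{\alpha1}=-1$, with all other variables zero. This gives (c), apart from its final inequality.

**Local estimates.** Fix $x$ and put $\nu_e=\operatorname{dist}(B_ex,\mathbb R_+a_e)$. On the unit circle, $\|z\|_p-\langle u_e,z\rangle$ vanishes only at $a_e$. Its second derivative there is positive, since $a_e$ avoids the axes. Compactness and homogeneity give

$$\nu_e^2\le C\,|B_ex|\,D_e(x). \tag{B.4}$$

The *cell* of an internal tree vertex $\alpha$ consists of the one or two gadgets encoding (B.2), together with the edges $(P_q,O)$ of their variables. There are two types of cells, and each edge lies in at most two cells. Let $\nu_\alpha$ and $D_\alpha$ be the sums of $\nu_e$ and $D_e$ over the copies of the cell's edges.

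From now on, define $q_\alpha\ge0$ so that $q_\alpha a$ is the projection onto $\mathbb R_+a$ of $\tilde x$ at the corresponding vertex $P$.

The admissible placements of a cell form the kernel of a fixed linear map, which records the components of the edge differences orthogonal to $a_e$. By (B.3), this map has norm at most $\nu_\alpha$ at $\tilde x$. Hence $\tilde x$ is within $C\nu_\alpha$ of the kernel. Its two input vertices are also within $\nu_\alpha$ of $q_{\alpha0}a$ and $q_{\alpha1}a$. We conclude:

> On cell $\alpha$, $\tilde x$ is within $C\nu_\alpha$ of the admissible placement with inputs $q_{\alpha0},q_{\alpha1}$. $\qquad$ (B.5)

If $e,e'$ are copies of one edge, their differences are close to the same ray, so $|B_ex|\le|B_ex+B_{e'}x|+2\nu_e+\nu_{e'}$. Together with (B.3) and (B.5), this gives

$$\sum_{i\in\text{cell }\alpha}|\tilde x_i|+\sum_{e\in\text{cell }\alpha}|B_ex|\le C(q_{\alpha0}+q_{\alpha1}+\nu_\alpha). \tag{B.6}$$

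**Summing over levels.** Write $|\alpha|$ for depth, and define

$$A_j=\lambda_j\sum_{|\alpha|=j}q_\alpha,\qquad A=\max_jA_j,\qquad V=\sum_{j<\ell}\lambda_j\sum_{|\alpha|=j}\nu_\alpha .$$

For a cell at depth $j$ and $\kappa>0$, (B.4) and Young's inequality give $\nu_e\le\kappa\lambda_j|B_ex|+CD_e/(\kappa\lambda_j)$. Sum over the cell and use (B.6). For small $\kappa$, the term $\nu_\alpha$ on the right can be absorbed, leaving

$$\nu_\alpha\le C\kappa\lambda_j(q_{\alpha0}+q_{\alpha1})+\frac{CD_\alpha}{\kappa\lambda_j}.$$

Multiply by $\lambda_j$ and sum over all cells. Since $\sum_j\lambda_j\le6$,

$$V\le C\kappa A+CD/\kappa, \tag{B.7}$$

with $C$ independent of $\kappa$.

We now record four bounds in terms of $V$.

1. By (B.2) and (B.5), $|A_j-A_{j+1}|\le C\lambda_j\sum_{|\alpha|=j}\nu_\alpha$. Also $|A_0-r|\le V$. Hence $A\le r+CV$.
2. The top vertex contributes $2r$ to $\langle v,x\rangle=2\sum_i\langle v_i,\tilde x_i\rangle$. Vectors in the $60^\circ$ wedge have nonnegative inner products. By (B.5), any other vertex in a cell $\alpha$ of depth $j$ thus contributes at least $-C\lambda_j\nu_\alpha$. Hence $\langle v,x\rangle\ge2r-CV\ge2A-CV$.
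3. On cells of depth $j$, $|v_i|\le C\omega_j\lambda_j$. By (B.1) and (B.6), $\langle v,x\rangle\le C(A+V)$.
4. By (B.6) at depth $\ell-1$, the left side of the inequality in (c) is at most $C\sqrt n\,(A+V)$.

Substitute (B.7) with a sufficiently small constant $\kappa$. This proves (b) and completes (c). ∎

### B.3 Proof of Lemma 4.3

The iteration restricted to $\mathcal G_n$ does not depend on the states of other components, so all vectors and sums below refer to $\mathcal G_n$. Note that $\tau\le\eta\le s^2\le s_0^2$. We take $s_0$ sufficiently small throughout.

For every edge, sampled or not, write $\operatorname{prox}_{\eta g_e}(x_t^+)=x_t^+-\eta B_e^\top G_{e,t}$. The vector $G_{e,t}$ is determined by $x_t$. It is a subgradient of $\|\cdot\|_p$ at $B_ex_t^+-2\eta G_{e,t}$. With $\mathbb E_t$ denoting expectation given the past, both methods satisfy

$$x_{t+1}=(1-\tau)x_t+\tau y-\eta Y_t,\qquad\mathbb E_tY_t=\frac1m\sum_eB_e^\top G_{e,t},\qquad\mathbb E_t|Y_t|^2\le\frac{Cn}m. \tag{B.8}$$

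Here $Y_{t,i}=(B_e^\top G_{e,t})_i$ for the edge $e$ sampled for node $i$.

**Step 1: The objective gap is small.** The point at which $G_{e,t}$ is a subgradient lies within $\tau|B_ex_t|+C\eta$ of $B_ex_t$. Therefore

$$\langle G_{e,t},B_e(x_t-z)\rangle\ge\|B_ex_t\|_p-\|B_ez\|_p-C(\tau|B_ex_t|+\eta).$$

Expand the square using (B.8), and use $\sum_e|B_ex_t|\le C(n+|x_t|^2)$. For every $z$ determined by the past,

$$\mathbb E_t|x_{t+1}-z|^2\le(1-\tau)|x_t-z|^2-2\tau\big(H(x_t)-H(z)\big)+C\tau^2|x_t|^2+C\tau s^2. \tag{B.9}$$

Put $F_t=\mathbb EH(x_t)$ and $M=\lceil1/\tau\rceil$, so that $T\ge3M$. Taking $z=0$ gives, for all $t$ and every interval $I$ of at most $3M$ iterations,

$$\mathbb E|x_t|^2\le Cs^2,\qquad\tau\sum_{t\in I}F_t\le Cs^2. \tag{B.10}$$

This proves the second claim of the lemma.

Next we use the suffix argument of Shamir and Zhang (2013). Let $\bar F_j$ be the average of $F_{T-j},\dots,F_T$. Summing (B.9) with $z=x_{T-j}$ gives $\bar F_j\le F_{T-j}+Cs^2$, and hence $\bar F_{j-1}\le\bar F_j+Cs^2/j$. By (B.10), $\bar F_M\le Cs^2$. Descending to $j=\lceil s^2M\rceil$, we find $t_0\in[T-M,T]$ with

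$$\tau(T-t_0)\le3s^2,\qquad F_{t_0}\le Cs^2\ln(e/s). \tag{B.11}$$

By (B.10), there is also $t_1\in[t_0-2M,t_0-M]$ with $F_{t_1}\le Cs^2$. Sums over $t$ below range over $t_1\le t<t_0$.

**Step 2: The mean is pushed in one direction.** Define

$$\pi_{e,t}=\langle a_e,u_e-G_{e,t}\rangle,\qquad\Pi_t=n^{-1/2}\sum_e\mathbb E\pi_{e,t},\qquad S_t=\mathbb E\langle v,x_t\rangle .$$

We have $\pi_{e,t}\ge0$, because $u_e$ maximizes $\langle a_e,\cdot\rangle$ over the dual unit ball. By (4.1), (B.8) and Lemma 4.2(a),

$$S_{t+1}\ge(1-\tau)S_t+\tau\Pi_t,\qquad S_0=0.$$

Thus $S_t\ge0$. Since $(1-\tau)^{2M}\ge c$,

$$\max_{t_1\le t\le t_0}S_t+\tau\sum_t\Pi_t\le CS_{t_0}. \tag{B.12}$$

**Step 3: The leaves fluctuate.** Fix $\alpha$ and put $Z_t=\langle w^\alpha,x_t\rangle$. By (B.8) and Lemma 4.2(c),

$$Z_{t+1}=(1-\tau)Z_t+\tau\sum_{e\in E_\alpha}b_e\pi_{e,t}+\chi_t,\qquad|b_e|\le2, \tag{B.13}$$

where $\chi_t=-\eta\langle w^\alpha,Y_t-\mathbb E_tY_t\rangle$. This martingale difference satisfies $|\chi_t|\le C\eta$ and $\mathbb E_t\chi_t^2\le C\eta^2/m=C\tau\eta$.

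For a lower bound on its variance, choose $m_0\ge2|E_\alpha|$.

- Under RIPM, $\langle w^\alpha,Y_t\rangle$ equals $2\langle a,G_{e_\alpha,t}\rangle$ when $e_\alpha$ is sampled, and zero when an edge outside $E_\alpha$ is sampled. These events have probabilities $1/m$ and at least $1/2$.
- Under BlockProx, $\langle w^\alpha,Y_t\rangle$ is a sum of conditionally independent terms, one per node. The term of the first endpoint of $e_\alpha$ behaves in the same way, without the factor two.

In both cases,

$$\mathbb E_t\chi_t^2\ge\frac{\eta^2}{2m}\big(\|a\|_p-\pi_{e_\alpha,t}\big)^2\ge\tau\eta\,(c-C\pi_{e_\alpha,t}).$$

Let $\Xi=\sum_t\chi_t$. It has between $1/\tau$ and $4/\tau$ terms, so

$$\mathbb E\Xi^2\ge c\eta-C\eta\tau\sum_t\mathbb E\pi_{e_\alpha,t}.$$

Adding $\chi_t$ to a partial sum $\Xi'$ increases its fourth moment by at most $8\mathbb E[\Xi'^2\chi_t^2]+3\mathbb E\chi_t^4\le C\tau\eta^2$. Hence $\mathbb E\Xi^4\le C\eta^2$.

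For every $\Lambda>0$, we have $|\Xi|\ge\Xi^2/\Lambda-\Xi^4/\Lambda^3$. Taking $\Lambda$ to be a large constant times $\sqrt\eta$ gives

$$\mathbb E|\Xi|\ge c\sqrt\eta-C\tau\sum_t\mathbb E\pi_{e_\alpha,t}.$$

Summing (B.13) over $t$, we conclude that

$$c\sqrt\eta\le\mathbb E|Z_{t_0}|+\mathbb E|Z_{t_1}|+\tau\sum_t\mathbb E\Big[|Z_t|+\sum_{e\in E_\alpha}\pi_{e,t}\Big]. \tag{B.14}$$

**Step 4: The fluctuations reach the root.** Lemma 4.2(b) and (c) give

$$n^{-1/2}\sum_\alpha\mathbb E|\langle w^\alpha,x_t\rangle|\le C(S_t+F_t).$$

Sum (B.14) over the $n/2$ values of $\alpha$ and divide by $\sqrt n$. By (B.10)–(B.12) and the choice of $t_1$,

$$cs\le S_{t_0}+Cs^2\ln(e/s).$$

Lemma 4.2(b) also gives $S_{t_0}\le C\,\mathbb Er(x_{t_0})+CF_{t_0}$. Thus $\mathbb Er(x_{t_0})\ge cs-Cs^2\ln(e/s)$.

Finally, degrees are bounded, so (B.8) and (B.10) show that $\mathbb Er(x_t)$ changes by at most $C\tau$ per iteration. By (B.11), it changes by at most $Cs^2$ between $t_0$ and $T$. For small $s_0$, this proves $\mathbb Er(x_T)\ge cs$. ∎

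### B.4 Proof of Theorem 4.1

Let $\mathbf e=(1,0)$. Any leftover nodes below are isolated and have $y_i=0$.

**Case 1: $\eta K<6$.** Use a matching with $m=\lfloor N/2\rfloor$ edges and $y_i=\mathbf e$ at all matched nodes. The endpoints of each edge stay equal, so the proximal steps have no effect. Since $\tau\le1/2$, every matched node has error $(1-\tau)^T\ge e^{-12}$.

**Case 2: $\eta K\ge6$ and $4\eta>s_0^2$.** Use the same matching, with data $\mathbf e$ and $-\mathbf e$ at the ends of each edge. Then $x^*=0$ and $\tau\le1$.

The difference across an edge has the form $Z_t\mathbf e$. The gradient step replaces $Z_t$ by $Z_t^+=(1-\tau)Z_t+2\tau$. An endpoint that uses the edge moves by $\min(\eta,Z_t^+/2)$ toward the other, so $Z_t\ge0$ for all $t$.

With probability at least $(1-1/m)^{2m}\ge1/16$, neither endpoint uses the edge during the last epoch. In that event, $Z_T\ge2(1-e^{-\eta})\ge c$. Both miss fractions are therefore at least $c$.

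**Case 3: $\eta K\ge6$ and $4\eta\le s_0^2$.** Let $n$ be the largest power of four not exceeding $\max(4,s_0^2\varepsilon^2/\eta)$. Then

$$s_0\varepsilon/2\le s=\sqrt{\eta n}\le s_0,\qquad n\le4K\varepsilon^2.$$

Take $\lfloor N/(14n)\rfloor\ge N/(28n)$ disjoint copies of $\mathcal G_n$. They have $m\ge N/28\ge m_0$ edges in total, so Lemma 4.3 applies to each copy.

Since $r(x)\le\max(|x_o|,|x_{o'}|)$, one root of each copy has bias at least $cs$. The two moment bounds of Lemma 4.3 and Cauchy–Schwarz also give

$$\mathbb P\big(r(x_T)\ge\tfrac12\mathbb Er(x_T)\big)\ge\frac{(\mathbb Er(x_T))^2}{4\,\mathbb E\,r(x_T)^2}\ge c.$$

Both miss fractions are thus at least $c/n\ge c/(K\varepsilon^2)$. ∎

## Appendix C. Proof of Theorem 4.4

Let $s=s_1\varepsilon$ for a small constant $s_1$, and put $\theta=s/\sqrt n$. On $\mathcal G_n$, we perturb the data (4.1) to $y+\zeta$, where

$$\zeta=\sum_{e\text{ leaf}}\theta_eB_e^\top a,\qquad\theta_e\in[-18s,0]\cup\{\theta\}.$$

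These are denoising instances for small $s_1$. Up to a constant, the objective is $\frac12|x|^2+D(x)-\langle\zeta,x\rangle$. Let $J=\{e:\theta_e=\theta\}$.

**Step 1: The root separates two kinds of data.** If $\langle a,B_ex\rangle<0$ on a leaf edge, then $\nu_e=|B_ex|$, and (B.4) gives $|B_ex|\le CD_e$. For small $s_1$, every leaf outside $J$ therefore satisfies

$$\theta_e\langle a,B_ex\rangle\le D_e(x)/2\qquad\text{for all }x.$$

In particular, $x^*=0$ when $J$ is empty.

For general $J$, Lemma 4.2(b) and (c) give, again for small $s_1$,

$$\langle\zeta,x\rangle\le\tfrac12D+Cs(A+D)\le D+Cs\,r(x).$$

Optimality along the ray through $x^*$ gives $|x^*|^2+D(x^*)=\langle\zeta,x^*\rangle$. Hence

$$|x^*|^2\le Cs\,r(x^*).$$

The function $D$ is sublinear and $D(v^J)=0$, so $D$ does not increase in the direction $v^J$. Optimality in that direction gives

$$C|x^*|\ge\langle x^*,v^J\rangle\ge\langle\zeta,v^J\rangle=2s|J|/n.$$

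Combining these facts,

$$r(x^*)=0\ \text{ if }J=\emptyset,\qquad r(x^*)\ge cs\ \text{ if }|J|\ge n/4. \tag{C.1}$$

**Step 2: Two priors with equal moments.** Let $k=\log_2n+2$. Put $z_j=\cos(j\pi/k)$ for $0\le j\le k$, and $z_*=1+k^{-2}$. Lagrange interpolation provides weights $b_j$, of sign $(-1)^j$, such that $P(z_*)=\sum_jb_jP(z_j)$ for every polynomial $P$ of degree at most $k$. Applying this to the constant $1$ and to the Chebyshev polynomial $T_k$ gives

$$\sum_jb_j=1,\qquad\sum_j|b_j|=T_k(z_*)\le\cosh\sqrt2<3.$$

The measures $\sum_{b_j>0}b_j\delta_{z_j}$ and $\delta_{z_*}+\sum_{b_j<0}|b_j|\delta_{z_j}$ thus have the same moments through order $k$, and their common mass is at most two.

Normalize them and apply the map $z\mapsto\theta k^2(z-1)$. This gives probability measures $\mathsf P_0$ and $\mathsf P_1$ on $[-2\theta k^2,0]\cup\{\theta\}$, with

$$\mathsf P_0(\{\theta\})=0,\qquad\mathsf P_1(\{\theta\})\ge\tfrac12.$$

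Their supports are allowed, because $k^2\le9\sqrt n$. Under prior $\iota\in\{0,1\}$, draw the $\theta_e$ independently from $\mathsf P_\iota$. Under prior $0$, $J$ is empty. Under prior $1$, Chebyshev's inequality gives $|J|\ge n/4$ with probability at least $1-4/n\ge3/4$.

**Step 3: The samples do not separate the priors.** A sufficient statistic consists of independent variables $\sqrt{2K}\,\theta_e+\mathcal N(0,1)$, one for each leaf. Their means are bounded by $\Lambda=2\theta k^2\sqrt{2K}$. The assumption on $\varepsilon$ gives $\Lambda^2\le Cs_1^2k\le k/(4e)$.

Expand the two Gaussian mixture densities in Hermite polynomials. The terms through order $k$ cancel. By Cauchy–Schwarz, the total variation distance for one leaf is at most

$$\Big(\sum_{j>k}\frac{\Lambda^{2j}}{j!}\Big)^{1/2}\le\Big(\sum_{j>k}4^{-j}\Big)^{1/2}\le2^{-k}.$$

For all leaves together, it is at most $n2^{-k}=1/4$. The two error probabilities of any test therefore sum to at least $3/4$.

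Apply this to the test that compares $r(\hat x)$ with half the separation in (C.1). After discarding the event $|J|<n/4$ under prior $1$, the two probabilities of $|r(\hat x)-r(x^*)|\ge cs/2$ sum to at least $1/2$. The equal mixture of the priors proves (a).

**Step 4: Disjoint copies.** For (b), let $n\ge16$ be the smallest power of four with $n/\ln^3n\ge Q$. Then $n\le CQ\ln^3(eQ)$. Take $\lfloor N/(14n)\rfloor$ copies of $\mathcal G_n$ with independent priors from (a), and pad with isolated nodes.

For any one copy, the samples from the other nodes are independent randomization, so (a) applies to it. The miss fraction, averaged over the prior and the samples, is therefore at least $c/n$. Some instance in the support of the prior has an expected miss fraction at least this large. ∎
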